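# Sharper Closure Theorems for Partial Galois Connections and Equivalences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kappelmann's Transport framework moves programs between types along partial Galois connections. Its central theorem lifts connections to dependent function relators under several monotonicity conditions. We replace its hypotheses by strictly weaker, local ones. Over preorders, and for families of relations that satisfy two regularity axioms implied by his hypotheses, our conditions are necessary and sufficient for closure under all restrictions of the arguments. For regular families over partial equivalence relations, they characterise closure itself, unless both function relations are empty. Over finite posets, deciding closure itself is coNP-complete.

We also answer, for preorders, his question whether composition can do without Galois equivalences. Any two partial Galois connections between preorders that share their middle type have an explicit least composite on the largest domain where their transport functions can be chained. We determine when this composite relates exactly the expected terms.

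## 1 Introduction

When the argument of a function changes its representation, the result may have to change with it. A position in a list, for instance, only has a meaning relative to that list. We extend transport in simple type theory to dependencies of this kind.

**A Simple Example.** Represent non-empty finite sets of numbers by lists, and let $\mathsf{argmax}\ xs$ be the first position of the largest entry of $xs$. The lists $[0,1]$ and $[1,0]$ represent the same set, but $\mathsf{argmax}$ returns different numbers for them. The results do agree under the relation

$$L_2\ xs\ ys\ i\ j \;:=\; i<\mathsf{length}\ xs\ \wedge\ j<\mathsf{length}\ ys\ \wedge\ xs!i=ys!j. \tag{1}$$

One would therefore like to transport $\mathsf{argmax}$ and obtain the maximum function on sets.

**State of the Art.** Huffman and Kunčar [8] transport terms along partial quotient types. Kappelmann [9] generalised these to partial Galois connections and equivalences and proved closure theorems for dependent function relators, (co)datatypes, and composition. His theorem for (co)datatypes has no side conditions, but the other two do. Apart from the finer lemmas in his formalisation [10], we know of no later improvement of these results.

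**Limitations of the Closure Theorems.** The theorem for dependent function relators [9, Thm. 1] forces $L_2\,a\,a'$ to stay the same when $a$ and $a'$ are replaced by equivalent arguments. This excludes (1). Its variant for Galois connections [9, Thm. 7] excludes the constraint "the result lies below the argument" whenever the abstraction loses information. Section 5 justifies both claims.

The composition theorem [9, Thm. 5] needs two equivalences whose middle relations commute. Whether equivalences can be avoided is left open in [9, App. B.2].

**Contributions and Outline.** Sections 2 and 3 give the motivation and the definitions. Section 4 contains the results.

1. We prove closure under the dependent function relator from local conditions, with the same target relations and transport functions as [9]. For regular families over preorders, the conditions are also necessary for closure under all restrictions (Theorem 1). The hypotheses of both earlier theorems imply our conditions (Proposition 1).
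2. For regular families over partial equivalence relations, the conditions characterise closure itself, provided one function relation is non-empty (Corollary 1). Over finite posets, no polynomial-time test does so unless P = NP (Theorem 2).
3. We construct least composites of Galois connections between preorders, assuming neither equivalences nor commutation (Theorem 4). Theorems 5 and 6 characterise when they have the expected similarity relation.

Examples follow in Section 5, related work in Section 6, and open problems in Section 7. All proofs are in the appendix. They use classical logic with choice and have not been machine-checked.

## 2 The Essence of Closure

A relation such as (1) need not be reflexive, symmetric, or transitive for fixed $xs$ and $ys$. It becomes an equivalence relation once we read it as a relation between valid pairs $(xs,i)$ and $(ys,j)$. We therefore state our conditions on pairs of an argument and a result.

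We also expect a transport to survive an additional precondition on the argument, as long as the base transport functions respect it. Without this expectation, closure can hold by accident, because faulty values may be attained by no monotone function.

For composition, we expect that the chained functions stay inside the domains of both inputs and that terms related by the inputs remain related. Subject to this, the composite should relate as few terms as possible.

## 3 Partial Galois Connections, Relators, and Families

### 3.1 Orders and Galois Connections

We write $|R|$ for the field of a relation $R$, that is, the union of its domain and codomain. We write $R|_X$ for $R\cap(X\times X)$ and $R;S$ for composition in diagrammatic order. A *preorder* is a transitive relation that is reflexive on its field. A *partial equivalence relation* (PER) is a symmetric preorder. For a preorder $\le$, let $[a]:=\{a'\mid a\le a'\le a\}$.

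The following notions are from [9]. A *(partial) Galois connection* $(L\dashv R)\,l\,r$ consists of a function $l$ that is monotone from $L$ to $R$ and a function $r$ that is monotone from $R$ to $L$, such that

$$x\mathrel{L}r\,y\iff l\,x\mathrel{R}y\qquad(x\in\operatorname{dom}L,\ y\in\operatorname{codom}R). \tag{2}$$

Its *Galois relator*, or similarity relation, is given by $x\lessapprox_L y:\iff y\in\operatorname{codom}R\wedge x\mathrel{L}r\,y$.

We write $\dashv_{\mathsf{pre}}$ if $L$ and $R$ are preorders. We write $\equiv_{\mathsf{pre}}$ if moreover $(R\dashv L)\,r\,l$, and $\equiv_{\mathsf{PER}}$ if in addition both are PERs. The symbol $\star$ ranges over these three notions.

**Lemma 1 (standard).** *Let $L,R$ be preorders, and let $l,r$ map their fields into each other. Then $(L\dashv R)\,l\,r$ is equivalent to (2) alone. It is also equivalent to $l,r$ being monotone with $x\mathrel{L}r(l\,x)$ for $x\in|L|$ and $l(r\,y)\mathrel{R}y$ for $y\in|R|$.*

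### 3.2 Function Relators and Sections

Let $\le$ be reflexive on its field $A$. Let $L_2$ be a *family*, which assigns a relation $L_2\,a_1\,a_2$ on a fixed type to each pair of arguments.

A *point over* $a\in A$ is a pair $(a,y)$ with $L_2\,a\,a\,y\,y$. We write
$$(a_1,y_1)\sqsubseteq(a_2,y_2)$$
if both pairs are points, $a_1\le a_2$, and $L_2\,a_1\,a_2\,y_1\,y_2$.

A function $f$ is a *section over* $X\subseteq A$ if $(a_1,f\,a_1)\sqsubseteq(a_2,f\,a_2)$ for all $a_1\le a_2$ in $X$. We write $f\mathrel{L_X}g$ if $f,g$ are sections over $X$ and $(a_1,f\,a_1)\sqsubseteq(a_2,g\,a_2)$ for all $a_1\le a_2$ in $X$. This is the monotone dependent function relator of [9]:
$$L_X=\big([a_1\,a_2::{\le}|_X]\Rrightarrow^{\oplus}L_2\,a_1\,a_2\big).$$

### 3.3 Regular Families

**Definition 1.** A family over a preorder is *regular* if it satisfies two axioms.

- *Diagonal axiom.* Let $p_1,q_1$ be points over $a_1$ and $p_2,q_2$ points over $a_2$. If $p_1\sqsubseteq p_2\sqsubseteq q_2$ and $p_1\sqsubseteq q_1\sqsubseteq q_2$, then $p_1\sqsubseteq q_2$.
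- *Twin axiom.* If $a'\in[a]$, then every point over $a$ has a *twin* over $a'$, meaning a point with the same $\sqsubseteq$-predecessors and the same $\sqsubseteq$-successors.

The diagonal axiom holds whenever $\sqsubseteq$ is transitive. The twin axiom is automatic over posets.

A family has *enough sections* if, whenever $(a_1,y_1)\sqsubseteq(a_2,y_2)$, there are $f_1\mathrel{L_A}f_2$ with $f_i\,a_i=y_i$. For example, a non-dependent preorder has enough sections, as the constant functions show.

## 4 Closure Properties

### 4.1 Dependent Function Relator

**The Setup.** Fix a base connection $(L_1\dashv R_1)\,l_1\,r_1$ whose relations are reflexive on their fields $A$ and $B$. We write $\le$ for both relations and $\lessapprox$ for the Galois relator. Put $\eta:=r_1\circ l_1$ and $\epsilon:=l_1\circ r_1$. Variables $a$ and $b$ range over $A$ and $B$.

Fix families $L_2$ over $A$ and $R_2$ over $B$. Fix functions $l_2\,b\,a$ from left to right results and $r_2\,a\,b$ in the opposite direction. With the abbreviations
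$$\lambda_b:=l_2\,b\,(r_1\,b),\qquad \rho_a:=r_2\,a\,(l_1\,a),$$
the transport functions of [9] are
$$l\,f\,b:=\lambda_b\big(f(r_1\,b)\big),\qquad r\,g\,a:=\rho_a\big(g(l_1\,a)\big).$$

Define $R_Y$ from $R_2$ as $L_X$ is defined from $L_2$. The target relations are $L:=L_A$ and $R:=R_B$. A *restriction* is a pair $X\subseteq A$, $Y\subseteq B$ with $l_1X\subseteq Y$ and $r_1Y\subseteq X$.

**Closure Theorems.** Our conditions are as follows.

- **(C1)** If $b_1\le b_2$ and $(r_1b_1,y_1)\sqsubseteq(r_1b_2,y_2)$, then $(b_1,\lambda_{b_1}y_1)\sqsubseteq(b_2,\lambda_{b_2}y_2)$.
- **(C2)** If $a_1\le a_2$ and $(l_1a_1,z_1)\sqsubseteq(l_1a_2,z_2)$, then $(a_1,\rho_{a_1}z_1)\sqsubseteq(a_2,\rho_{a_2}z_2)$.
- **(C3)** If $(a,y)\sqsubseteq(\eta a,y')$, then $(a,y)\sqsubseteq(a,\rho_a(\lambda_{l_1a}y'))$.
- **(C4)** If $(\epsilon b,z')\sqsubseteq(b,z)$, then $(b,\lambda_b(\rho_{r_1b}z'))\sqsubseteq(b,z)$.
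- **(C5)** If $(\eta a,y')\sqsubseteq(a,y)$, then $(a,\rho_a(\lambda_{l_1a}y'))\sqsubseteq(a,y)$.
- **(C6)** If $(b,z)\sqsubseteq(\epsilon b,z')$, then $(b,z)\sqsubseteq(b,\lambda_b(\rho_{r_1b}z'))$.
- **(C7)** In both families, $\sqsubseteq$ is symmetric on the points over each single argument.

Let $C(\dashv_{\mathsf{pre}})$ consist of (C1)–(C4), $C(\equiv_{\mathsf{pre}})$ of (C1)–(C6), and $C(\equiv_{\mathsf{PER}})$ of (C1)–(C7).

**Theorem 1.** *Assume $(L_1\star R_1)\,l_1\,r_1$ and that $L_2,R_2$ are regular. Then the following are equivalent:*

1. *$C(\star)$ holds.*
2. *$(L_X\star R_Y)\,l\,r$ holds for every restriction $(X,Y)$.*

*In particular, $C(\star)$ implies $(L\star R)\,l\,r$. The converse of this holds if both families have enough sections.*

*For $\star={\dashv_{\mathsf{pre}}}$, the implication from 1 to 2 needs neither the twin axiom nor transitivity of $L_1,R_1$.*

Thus, for regular families over preorders, every sufficient condition that is inherited by restrictions implies $C(\star)$.

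To compare with [9], we recall its hypotheses. The *dual* of a statement exchanges left and right and reverses all relations. More precisely, it replaces $L_1$ by $R_1^{-1}$, $L_2\,u\,v$ by $(R_2\,v\,u)^{-1}$, and $l_i$ by $r_i$, and vice versa. Each hypothesis below includes its dual.

- **(H1)** If $a\lessapprox b$, then $\big(L_2\,a\,(r_1b)\star R_2\,(l_1a)\,b\big)\,(l_2\,b\,a)\,(r_2\,a\,b)$.
- **(H2)** If $a_1\le a_2\le a_3\le a_4$, then $L_2\,a_2\,a_3\subseteq L_2\,a_1\,a_4$.
- **(H2′)** If $a_1\le a_2$, then $L_2\,a_1\,a_2$ is transitive. If $a_1\le a_2\le a_3\le a_4\le\eta a_3$, then $L_2\,a_2\,a_4\subseteq L_2\,a_1\,a_3$.
- **(H3)** If $a_1\le a_2\lessapprox b_1\le b_2$ and $y\in|L_2\,a_1\,(r_1b_2)|$, then $R_2\,(l_1a_1)\,b_2$ relates $l_2\,b_1\,a_1\,y$ to $l_2\,b_2\,a_2\,y$.

For $\star\in\{\equiv_{\mathsf{pre}},\equiv_{\mathsf{PER}}\}$, [9, Thm. 1] derives $(L\star R)\,l\,r$ from $(L_1\star R_1)\,l_1\,r_1$, (H1), (H2), and (H3). In our setup, [9, Thm. 7] derives $(L\dashv R)\,l\,r$ from (H2′), (H3), and (H1) with $\dashv$ in place of $\star$. Both results follow from Theorem 1:

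**Proposition 1.**

1. *The hypotheses of [9, Thm. 7] imply the diagonal axiom and (C1)–(C4). Over preorders, they also imply the twin axiom.*
2. *The hypotheses of [9, Thm. 1] imply regularity and $C(\star)$. Regularity does not need (H3).*

For PERs, which are the case automated in [9], we need not quantify over restrictions.

**Corollary 1.** *Assume $(L_1\equiv_{\mathsf{PER}}R_1)\,l_1\,r_1$ and that $L$ or $R$ is non-empty.*

1. *If $L_2,R_2$ are regular, then $(L\equiv_{\mathsf{PER}}R)\,l\,r$ holds if and only if (C1)–(C7) hold.*
2. *If (H1) for $\equiv_{\mathsf{PER}}$ and (H2) hold, then $(L\equiv_{\mathsf{PER}}R)\,l\,r$ holds if and only if $L_2\,a\,a\,y\,(\rho_a(\lambda_b\,y))$ for all points $(a,y)$ and all $b$ with $a\lessapprox b$.*

For preorders, there is a complexity-theoretic obstacle to such a criterion.

**Theorem 2.** *For finite types, with all data given by tables, deciding $(L\equiv_{\mathsf{pre}}R)\,l\,r$ is coNP-complete. This remains true if $L_1=R_1$ is a partial order, $l_1=r_1=\mathsf{id}$, and (H1) for $\equiv_{\mathsf{pre}}$ and (H2) hold.*

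**"Similarity".** As in [9], similar functions should be those that send similar arguments to similar results. For $a\lessapprox b$, define
$$S_{a,b}\,y\,z:\iff\exists z'.\ (a,y)\sqsubseteq(a,\rho_az')\ \wedge\ (l_1a,z')\sqsubseteq(b,z).$$

**Theorem 3.** *Assume the diagonal axiom for $L_2$ and (C2). Then for all $f\in|L|$ and $g\in|R|$,*
$$f\lessapprox_Lg\iff\forall a\,b.\ a\lessapprox b\longrightarrow S_{a,b}\,(f\,a)\,(g\,b).$$

### 4.2 Compositions

**The Setup.** Now fix two connections $(L_i\dashv_{\mathsf{pre}}R_i)\,l_i\,r_i$, for $i=1,2$, whose *middle relations* $P:=R_1$ and $Q:=L_2$ are on the same type. Put
$$l:=l_2\circ l_1,\qquad r:=r_1\circ r_2,\qquad \epsilon_1:=l_1\circ r_1,\qquad \eta_2:=r_2\circ l_2,$$
$$N:=P;Q,\qquad D:=|P|\cap|Q|,\qquad T:={\lessapprox_{L_1}};{\lessapprox_{L_2}}.$$
The relation $T$ is the similarity relation that one expects of a composite.

Call a pair $X\subseteq|L_1|$, $Z\subseteq|R_2|$ *safe* if
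$$l_1X\cup r_2Z\subseteq D,\qquad lX\subseteq Z,\qquad rZ\subseteq X.$$
Unions of safe pairs are safe. From now on, $(X,Z)$ is the largest safe pair, and $T_0:=T\cap(X\times Z)$. This pair may be empty. It is $(|L_1|,|R_2|)$ when $|P|=|Q|$.

**Definition 2.** A *$\star$-composite* is a pair of relations $L',R'$ with fields $X,Z$ such that
$$(L'\star R')\,l\,r,\qquad L_1|_X\subseteq L',\qquad R_2|_Z\subseteq R',\qquad T_0\subseteq{\lessapprox_{L'}}.$$

Relating all elements of $X$, and all elements of $Z$, gives a trivial composite. We are interested in the least one. Let $J:=T_0^{-1}$ if $\star$ is $\equiv_{\mathsf{PER}}$, and otherwise
$$J:=\{(z,r\,z)\mid z\in Z\}\cup\{(l\,x,x)\mid x\in X\}.$$
Put $S:=T_0;(J;T_0)^*$, where $^*$ is the reflexive transitive closure.

We define $L$ on $X$ and $R$ on $Z$. For $\star\in\{\equiv_{\mathsf{pre}},\equiv_{\mathsf{PER}}\}$, let
$$x\mathrel{L}x':\iff x\mathrel{S}l\,x',\qquad z\mathrel{R}z':\iff r\,z\mathrel{S}z'. \tag{3}$$
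For $\star={\dashv_{\mathsf{pre}}}$, let
$$\begin{aligned}x\mathrel{L}x'&:\iff x\mathrel{L_1}x'\ \vee\ \exists z.\ x\mathrel{S}z\wedge r\,z\mathrel{L_1}x',\\ z\mathrel{R}z'&:\iff z\mathrel{R_2}z'\ \vee\ \exists x.\ z\mathrel{R_2}l\,x\wedge x\mathrel{S}z'.\end{aligned} \tag{4}$$

**Closure Theorem.**

**Theorem 4.** *Assume $(L_i\dashv_{\mathsf{pre}}R_i)\,l_i\,r_i$ for $i=1,2$. Then, for each $\star$, the pair $(L,R)$ is the least $\star$-composite under componentwise inclusion. Its Galois relator is $S$.*

**"Similarity".** We call the least composite *exact* if $S=T$. It is exact whenever any safe construction with these transport functions is.

**Theorem 5.** *Under the assumptions of Theorem 4, the following are equivalent:*

1. *The least $\star$-composite is exact.*
2. *There are $L',R'$ with $(L'\star R')\,l\,r$ whose fields form a safe pair and whose Galois relator is $T$.*
3. *$T\subseteq X\times Z$ and $T;J;T\subseteq T$.*

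There is also a criterion that only mentions the middle type. The *identity* on $P$ is the connection $(P\star P)\,\mathsf{id}\,\mathsf{id}$, and likewise for $Q$.

**Theorem 6.** *Assume $(L_i\star R_i)\,l_i\,r_i$ for $i=1,2$. Then the following are equivalent:*

1. *$N$ is a preorder, and $\epsilon_1,\eta_2$ are monotone from $N$ to $N$.*
2. *The least $\star$-composite is exact, and it remains so when one or both inputs are replaced by the identity on their middle relation.*

Kappelmann [9, Thms. 5 and 6] shows that equivalences with $P;Q=Q;P$ have a composite equivalence with transport functions $l,r$ and Galois relator $T$. Our construction extends both this composite and the classical one.

**Corollary 2.**

1. *Let $\star$ be $\equiv_{\mathsf{pre}}$ or $\equiv_{\mathsf{PER}}$, and let $P,Q$ be preorders or PERs, respectively. All pairs of $\star$-equivalences with middle relations $P,Q$ have an exact least $\star$-composite if and only if $P;Q$ is a preorder.*
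2. *If $P$ and $Q$ commute, then $P;Q$ is a preorder, and for two $\star$-equivalences the least $\star$-composite is Kappelmann's. Conversely, PERs $P,Q$ commute if $P;Q$ is a preorder.*
3. *If $(L_i\star R_i)\,l_i\,r_i$ for $i=1,2$ and $P=Q$, then $L=L_1$ and $R=R_2$.*

## 5 Application Examples

**Example 1 (Positions).** Let $L_1$ relate non-empty lists with the same entries, and let $R_1$ be equality on non-empty finite sets. Let $l_1$ return the set of entries and $r_1$ an enumeration. Take $L_2$ from (1), and let $R_2\,s\,s'\,u\,v$ mean $u=v\in s$. Put $\lambda_s\,i:=(r_1s)!i$, and let $\rho_{xs}\,u$ be the first position of $u$ in $xs$.

Every point denotes a set together with one of its members. Two points of a family are related exactly if their denotations agree, so both families are regular. Since $\lambda$ and $\rho$ preserve denotations, (C1)–(C7) hold. Theorem 1 gives $(L\equiv_{\mathsf{PER}}R)\,l\,r$, and $l\ \mathsf{argmax}$ is the maximum function on $B$. By Theorem 3, sections $f,g$ are similar exactly if $xs!(f\,xs)=g\,(l_1\,xs)$ for all non-empty $xs$.

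No family over this base that satisfies (H2) or (H2′) yields the same $L$. Such a family is constant on each $L_1$-class, so its sections are closed under precomposition with list reversal. But $\mathsf{argmax}\circ\mathsf{rev}$ is not a section of (1), since it selects the entry $0$ of $[0,1]$ and the entry $1$ of $[0,1,0]$.

**Example 2 (Reductive functions).** Take a Galois connection between posets, where $A$ has binary meets. Let $L_2\,a_1\,a_2\,y_1\,y_2$ mean $y_1\le y_2$, $y_1\le a_1$, and $y_2\le a_2$. Define $R_2$ in the same way. Sections are the monotone functions with $f\,a\le a$, such as guards in a program analysis. Both families are regular.

Put $\lambda_by:=l_1y$ and $\rho_az:=a\wedge r_1z$. Conditions (C1) and (C2) follow from (2) and monotonicity. Condition (C3) follows from $y\le a$ and $y\le y'\le\eta y'$. Condition (C4) follows from $l_1(r_1b\wedge r_1z')\le z'\le z$. Hence $(L\dashv_{\mathsf{pre}}R)\,l\,r$.

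In contrast, (H2′) would give $L_2\,(\eta a)\,(\eta a)\subseteq L_2\,a\,(\eta a)\subseteq L_2\,a\,a$, and so $\eta a=a$ for all $a$.

**Example 3 (Composition without commutation).** Let $P$ be the prefix order on lists and $Q$ the permutation relation. Then $P;Q$ is multiset inclusion, which is a preorder. So all $\equiv_{\mathsf{pre}}$-equivalences with these middle relations compose exactly. The relations do not commute, because $P;Q$ relates $[2]$ to $[1,2]$ and $Q;P$ does not.

**Example 4 (Composition without equivalences).** On $\mathbb R^2$, let $P:=({\le})\times({=})$ and $Q:=({=})\times({\le})$. Let $L_1$ be $P$ restricted to $\mathbb Z\times\mathbb R$, and let $R_2$ be $Q$ restricted to $\mathbb R\times\mathbb Z$. Take inclusions for $l_1,r_2$, and put $r_1(s,t):=(\lfloor s\rfloor,t)$ and $l_2(s,t):=(s,\lceil t\rceil)$.

Neither input is an equivalence, and $P\ne Q$. However, $N$ is the product order, for which both rounding maps are monotone. The least composite is exact by Theorem 6.

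**Example 5 (Commutation does not ensure exactness).** Let $L_1$ be equality on the type $\{u,v\}$. On the type $\{u,v,u',v'\}$, let $P$ be equality together with $(u,u')$ and $(v,v')$. Let $Q$ be equality together with all pairs whose second component is primed. Let $l_1$ be the inclusion, let $r_1$ erase primes, and take the identity on $Q$ as the second input.

Then $P;Q=Q;P=Q$. The $T$-preimages of $u,v,u'$ are $\{u\},\{v\},\{u,v\}$. In a Galois relator with right function $r'$, a non-empty preimage of $z$ is determined by $r'z$, which has only two possible values here. So $T$ is not a Galois relator for any choice of relations and transport functions.

## 6 Related Work

**Transport in Proof Assistants.** The framework, the dependent relator and its transport functions, and the similarity requirements are Kappelmann's [9], building on Huffman and Kunčar [8]. His formalisation [10] contains lemmas with finer hypotheses. Those for the Galois property of function relators still assume inclusions between relations at different parameters. Those for generic composition still assume a compatibility condition and parts of the reverse connections. Trocq [4] transfers proofs in dependent type theory, and Chen and Raggi [3] implement transfer for Lean with non-dependent relators.

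**Families and Sections.** Reading a family as a single relation on pairs is the viewpoint of displayed categories [1]. The twin axiom is modelled on reindexing in families of setoids [11]. It is known that an adjunction relative to a fixed base induces an adjunction on sections, see e.g. [13, Sect. 8]. The lifting of Galois connections to non-dependent monotone functions is classical [2, 5]. Our sufficiency proof follows the same unit and counit pattern, with a base that itself changes along a Galois connection.

**Galois Connections as Relations.** Describing a connection by its relator goes back to pair algebras [7], see also [2]. For PERs, the relation $S$ of Section 4.2 is the difunctional closure of $T_0$, a notion that stems from Riguet's work [12].

## 7 Conclusion and Future Work

For regular families over preorders, $C(\star)$ is the weakest condition that guarantees closure of the dependent function relator under all restrictions. Galois connections between preorders always have a least composite on their largest safe domain, and Theorem 5 characterises its exactness.

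**Future work.** The results should be formalised and added to the prototype of [9]. We have not characterised closure for irregular families, and we have not studied the associativity of inexact composites.

## A Regular Families

**Lemma 2.** *Assume the diagonal axiom, over a base that is reflexive on its field. Then $\sqsubseteq$ is transitive on the points over each argument. Sections $f,g$ over $X$ satisfy $f\mathrel{L_X}g$ if and only if $(a,f\,a)\sqsubseteq(a,g\,a)$ for all $a\in X$. Hence $L_X$ is a preorder whose field consists of the sections over $X$.*

*Proof.* For transitivity, use the axiom with $a_1=a_2$ and $q_1=p_2$. The "only if" part follows from reflexivity of the base. For the "if" part, let $a_1\le a_2$ in $X$, and use the axiom with $p_i=(a_i,f\,a_i)$ and $q_i=(a_i,g\,a_i)$. ∎

**Lemma 3.** *Assume the twin axiom, over a preorder. Let $(a_1,y_1)\sqsubseteq(a_2,y_2)$ and $X=[a_1]\cup[a_2]$. Then there are $f_1\mathrel{L_X}f_2$ with $f_i\,a_i=y_i$.*

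*Proof.* Choose $h_i$ such that $h_i\,a_i=y_i$ and $(a,h_i\,a)$ is a twin of $(a_i,y_i)$ for every $a\in[a_i]$. Replacing points by twins preserves $\sqsubseteq$. Therefore
$$(a,h_i\,a)\sqsubseteq(a',h_j\,a')\qquad\text{for } i\le j,\ a\in[a_i],\ a'\in[a_j].$$
If $[a_1]=[a_2]$, take $f_i=h_i$. Otherwise no element of $[a_2]$ lies below an element of $[a_1]$. In that case, let $f_1=f_2$ agree with $h_1$ on $[a_1]$ and with $h_2$ on $[a_2]$. ∎

## B Closure Properties

### B.1 Dependent Function Relator

Duality exchanges (C1) with (C2), (C3) with (C4), and (C5) with (C6). It preserves regularity, restrictions, and having enough sections. Reflexivity and (2) give $a\le\eta a$ and $\epsilon b\le b$, even if the base is not transitive.

**Proof of Theorem 1.** *Sufficiency.* Fix a restriction $(X,Y)$. By Lemma 2, $L_X$ and $R_Y$ are preorders.

Let $f\mathrel{L_X}g$ and let $b_1\le b_2$ in $Y$. Then $r_1b_1\le r_1b_2$ in $X$, so
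$$(r_1b_1,f(r_1b_1))\sqsubseteq(r_1b_2,g(r_1b_2)).$$
By (C1), $(b_1,l\,f\,b_1)\sqsubseteq(b_2,l\,g\,b_2)$. The same argument for $(f,f)$ and $(g,g)$ shows that $l\,f$ and $l\,g$ are sections. So $l$ is monotone. Dually, $r$ is monotone.

Let $f$ be a section over $X$ and let $a\in X$. Then $a\le\eta a\in X$, so $(a,f\,a)\sqsubseteq(\eta a,f(\eta a))$. By (C3),
$$(a,f\,a)\sqsubseteq\big(a,\rho_a(\lambda_{l_1a}(f(\eta a)))\big)=(a,r\,(l\,f)\,a).$$
Lemma 2 gives $f\mathrel{L_X}r(l\,f)$. Dually, $l(r\,g)\mathrel{R_Y}g$ for every section $g$ over $Y$. Lemma 1 yields $(L_X\dashv_{\mathsf{pre}}R_Y)\,l\,r$. We have used neither twins nor transitivity of the base.

If the base is an equivalence, then also $\eta a\le a$. The same argument with (C5) gives $r(l\,f)\mathrel{L_X}f$, and (C6) dually gives $g\mathrel{R_Y}l(r\,g)$. Lemma 1 yields the reverse connection. Under (C7), both relations are symmetric by Lemma 2.

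*Necessity.* If $X\subseteq A$ is closed under $\eta$, then $X$ and $Y:=\{b\in B\mid r_1b\in X\}$ form a restriction. Each class $[r_1b]$ is closed under $\eta$, because
$$r_1b\le\eta(r_1b)=r_1(\epsilon b)\le r_1b.$$
Since $\eta a=r_1(l_1a)$ and $\eta$ maps $[a]$ into $[\eta a]$, each set $[a]\cup[\eta a]$ is closed under $\eta$ too.

In each case below, we apply Lemma 3 to the premise of the condition and obtain $f_1\mathrel{L_X}f_2$.

- For (C1), $X=[r_1b_1]\cup[r_1b_2]$ and $f_i(r_1b_i)=y_i$. Evaluate $l\,f_1\mathrel{R_Y}l\,f_2$ at $b_1\le b_2$.
- For (C3), $X=[a]\cup[\eta a]$, $f_1a=y$, and $f_2(\eta a)=y'$. From $f_2\mathrel{L_X}r(l\,f_2)$ we get $f_1\mathrel{L_X}r(l\,f_2)$. Evaluate this at $a\le a$.
- For (C5), $X$ is the same, $f_1(\eta a)=y'$, and $f_2a=y$. From $r(l\,f_1)\mathrel{L_X}f_1$ we get $r(l\,f_1)\mathrel{L_X}f_2$. Evaluate this at $a\le a$.
- For (C7), let $(a,y_1)\sqsubseteq(a,y_2)$, so that $X=[a]=[\eta a]$. Symmetry gives $f_2\mathrel{L_X}f_1$. Evaluate this at $a\le a$.

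The remaining conditions follow by duality. If there are enough sections, the same arguments work with $(X,Y)=(A,B)$ throughout. ∎

**Proof of Proposition 1.** *Part 1.* By duality, it suffices to treat $L_2$, (C1), and (C3).

For $a_1\le a_2$, (H2′) at $(a_1,a_2,a_2,a_2)$ gives $L_2\,a_2\,a_2\subseteq L_2\,a_1\,a_2$. The latter relation is transitive. So in the diagonal axiom, $p_1\sqsubseteq p_2\sqsubseteq q_2$ already implies $p_1\sqsubseteq q_2$.

Suppose that the base is a preorder and $a'\in[a]$. For $a\le c$, (H2′) at $(a',a,c,c)$ gives $L_2\,a\,c\subseteq L_2\,a'\,c$. For $c\le a$, (H2′) at $(c,c,a',a)$ gives $L_2\,c\,a\subseteq L_2\,c\,a'$. Exchanging $a$ and $a'$ turns both inclusions into equalities. So for every point $(a,y)$, the pair $(a',y)$ is a point and a twin of it.

Assume the premise of (C1). Put $a_i:=r_1b_i$ and $V:=R_2\,(\epsilon b_1)\,b_2$. We have $a_1\lessapprox b_2$, hence $\epsilon b_1\le b_2$, and so $V$ is transitive. Moreover,
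$$l_2\,b_1\,a_1\,y_1\ \mathrel{V}\ l_2\,b_2\,a_1\,y_1\ \mathrel{V}\ l_2\,b_2\,a_1\,y_2\ \mathrel{V}\ l_2\,b_2\,a_2\,y_2.$$
The first step is (H3) at $(a_1,a_1,b_1,b_2)$. The second is monotonicity from (H1). The third is (H3) at $(a_1,a_2,b_2,b_2)$.

The dual of (H2′) says that $\epsilon c_2\le c_1\le c_2\le c_3\le c_4$ implies $R_2\,c_1\,c_3\subseteq R_2\,c_2\,c_4$. At $(\epsilon b_1,b_1,b_2,b_2)$, it gives $V\subseteq R_2\,b_1\,b_2$. So $R_2\,b_1\,b_2$ relates $\lambda_{b_1}y_1$ to $\lambda_{b_2}y_2$. The special case $b_1=b_2$, $y_1=y_2$ shows that the pairs $(b_i,\lambda_{b_i}y_i)$ are points. This proves (C1).

Assume the premise of (C3). Put $b:=l_1a$ and $V:=R_2\,b\,b$. By (H1), and by (H3) at $(a,\eta a,b,b)$,
$$l_2\,b\,a\,y\ \mathrel{V}\ l_2\,b\,a\,y'\ \mathrel{V}\ \lambda_by'.$$
Transitivity and the Galois property in (H1) show that $L_2\,a\,(\eta a)$ relates $y$ to $\rho_a(\lambda_by')$. By (H2′) at $(a,a,a,\eta a)$, so does $L_2\,a\,a$. Finally, $(a,\rho_a(\lambda_by'))$ is a point by (C1) and (C2).

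*Part 2.* By (H2), for $a_1\le a_2$ the relation $L_2\,a_1\,a_2$ depends only on $[a_1]$ and $[a_2]$. It thus equals $L_2\,a_1\,(\eta a_2)$, which is a preorder by (H1) at $a_1\lessapprox l_1a_2$. For $\equiv_{\mathsf{PER}}$ it is a PER, which together with the dual statement gives (C7).

If $a_1\le a_2\le a_3\le a_4\le\eta a_3$, then $a_1\le a_2\le a_4\le a_3$. So (H2) gives the inclusion in (H2′). Part 1 now yields regularity, without using (H3), and (C1)–(C4).

Assume the premise of (C5). Put $b:=l_1a$, $U:=L_2\,a\,a$, and $V:=R_2\,b\,b$. All relations with parameters in $[a]$ equal $U$, and all those with parameters in $[b]$ equal $V$. In particular, $y'\mathrel{U}y$. By (H3) at $(\eta a,a,b,b)$, and by (H1),
$$\lambda_by'\ \mathrel{V}\ l_2\,b\,a\,y'\ \mathrel{V}\ l_2\,b\,a\,y.$$
The reverse connection in (H1) gives $\rho_a(\lambda_by')\mathrel{U}y$. Since $U$ is a preorder, this proves (C5). Condition (C6) is dual. ∎

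**Proof of Corollary 1.** *Part 1.* Sufficiency is Theorem 1. Conversely, assume $(L\equiv_{\mathsf{PER}}R)\,l\,r$. By monotonicity, both $L$ and $R$ are non-empty.

Over a PER, the set $X$ in Lemma 3 is a single class, and none of its elements is related to an element outside it. Redefine $f_1,f_2$ outside $X$ to agree with a fixed section over $A$. Then $f_1\mathrel{L}f_2$. So $L_2$ has enough sections, and dually so does $R_2$. Theorem 1 applies.

*Part 2.* By the proof of Proposition 1, the families are regular and (C7) holds. On corresponding classes of $A$ and $B$, they are constant PERs $U$ and $V$. By (H1), each $\lambda_b$ induces a bijection $\bar\lambda_b:|U|/U\to|V|/V$, and each $\rho_a$ induces a bijection $\bar\rho_a$ in the opposite direction.

Conditions (C1) and (C2) say that these bijections do not depend on the choice of $b$ and $a$ within their classes. Given this, (C3)–(C6) say that they are mutually inverse. Together, the conditions are equivalent to $\bar\rho_a\circ\bar\lambda_b=\mathsf{id}$ for all $a\lessapprox b$. ∎

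**Proof of Theorem 2.** One can test $f\mathrel{L}g$ in polynomial time, and the domain and codomain of $L$ both equal $\{f\mid f\mathrel{L}f\}$. The same holds for $R$. Every violation of $\equiv_{\mathsf{pre}}$ therefore has a polynomially checkable witness consisting of at most three functions. So the problem is in coNP.

For hardness, we use that 3-colourability is NP-complete [6]. We may assume that the graph is connected and has an edge, since joining components by bridges does not affect 3-colourability.

Let the base consist of the vertices and edges, with $v<e$ exactly if $v\in e$, and let $l_1=r_1=\mathsf{id}$. Both result types are the poset $W$ with the following elements:

- the pairs $(v,c)$ with $v$ a vertex and $c\in\{0,1,2,*\}$;
- the pairs $(e,\kappa)$ with $e$ an edge, where $\kappa$ labels the two endpoints either both with $*$ or with distinct elements of $\{0,1,2\}$.

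The only strict inequalities are $(v,\kappa\,v)<(e,\kappa)$ for $v\in e$.

Let $L_2\,a\,a'=R_2\,a\,a'$ be the order of $W$ restricted to the elements with first component $a$ or $a'$. Chains in the base have at most two elements, so $a_1\le a_2\le a_3\le a_4$ implies $\{a_2,a_3\}\subseteq\{a_1,a_4\}$. Thus (H2) holds.

For a vertex $v$, let $l_2\,v\,v$ permute $(v,0),(v,1),(v,2)$ cyclically and fix everything else. Let $r_2\,v\,v$ be its inverse. Let all other functions $l_2\,b\,a$ and $r_2\,a\,b$ be identities. Then (H1) holds.

Both $L$ and $R$ are equality on sections. By connectedness, a section is either the labelling by $*$ or a proper 3-colouring. If there is no colouring, then $l$ and $r$ fix the only section, and we have an equivalence. If $f$ is a colouring, then $l\,f$ changes the vertex colours but keeps the edge labels. So $l\,f$ is not a section, and $l$ is not monotone. ∎

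**Proof of Theorem 3.** By (C2), $r\,g$ is a section. By Lemma 2, $f\lessapprox_Lg$ is therefore equivalent to
$$(a,f\,a)\sqsubseteq(a,\rho_a(g(l_1a)))\quad\text{for all }a\in A. \tag{5}$$
If (5) holds and $a\lessapprox b$, then $l_1a\le b$. So $z':=g(l_1a)$ witnesses $S_{a,b}\,(f\,a)\,(g\,b)$.

Conversely, take $b=l_1a$ and a witness $z'$. By (C2), $(a,\rho_az')\sqsubseteq(a,\rho_a(g(l_1a)))$. Transitivity over $a$ gives (5). ∎

### B.2 Compositions

Here duality also exchanges the two inputs. By (2),
$$x\mathrel{T}z\iff x\in|L_1|\ \wedge\ z\in|R_2|\ \wedge\ l_1x\mathrel{N}r_2z. \tag{6}$$
Since $P;N=N=N;Q$, it follows that $L_1;T\subseteq T$ and $T;R_2\subseteq T$.

For $u\in D$, we have $u\mathrel{P}u\mathrel{Q}\eta_2u$ and $\epsilon_1u\mathrel{P}u\mathrel{Q}u$. So for $x\in|L_1|$ and $z\in|R_2|$,
$$l_1x\in D\implies x\mathrel{T}l\,x,\qquad r_2z\in D\implies r\,z\mathrel{T}z. \tag{7}$$
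In particular, for every $\star$, the relation $J$ contains $(z,r\,z)$ and $(l\,x,x)$ for all $z\in Z$ and $x\in X$.

**Lemma 4.** *Let $G$ be the Galois relator of $(L'\dashv_{\mathsf{pre}}R')\,l\,r$.*

1. *If $x\mathrel{G}z$ and $r\,z\mathrel{G}z'$, then $x\mathrel{G}z'$.*
2. *If $x'\mathrel{G}l\,x$ and $x\mathrel{G}z$, then $x'\mathrel{G}z$.*
3. *If $L'$ is a PER, then $G;G^{-1};G\subseteq G$.*

*Proof.* In the first case, $x\mathrel{L'}r\,z\mathrel{L'}r\,z'$. In the second, $l\,x'\mathrel{R'}l\,x\mathrel{R'}z$. For the third, let $x\mathrel{G}z$, $x'\mathrel{G}z$, and $x'\mathrel{G}z'$. Then $x\mathrel{L'}r\,z\mathrel{L'}x'\mathrel{L'}r\,z'$. ∎

**Proof of Theorem 4.** Variables $x$ and $z$ range over $X$ and $Z$. The definition of $S$ and the observations above give
$$x\mathrel{S}l\,x,\qquad r\,z\mathrel{S}z,\qquad S;J;S\subseteq S,\qquad L_1|_X;S\subseteq S.$$
Hence $L_1|_X\subseteq L$ under both (3) and (4). In particular, $L$ is reflexive on $X$.

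*We have $L;S\subseteq S$.* Let $x\mathrel{L}x'\mathrel{S}z$. Under (3), $x\mathrel{S}l\,x'\mathrel{J}x'\mathrel{S}z$. Under (4), either $x\mathrel{L_1}x'\mathrel{S}z$, or $x\mathrel{S}z_0\mathrel{J}r\,z_0\mathrel{L_1}x'\mathrel{S}z$ for some $z_0$. In all cases, $x\mathrel{S}z$.

*The relation $L$ is transitive.* Under (3), this follows from $L;S\subseteq S$. Under (4), let $x\mathrel{L}x'\mathrel{L}x''$. If the second step has a witness $z$, then $x\mathrel{S}z$, so $z$ also witnesses $x\mathrel{L}x''$. Otherwise $x'\mathrel{L_1}x''$, and transitivity of $L_1$ extends either alternative of the first step.

*We have $x\mathrel{L}r\,z\iff x\mathrel{S}z$.* From left to right, use $r\,z\mathrel{S}z$ and $L;S\subseteq S$. From right to left, use $x\mathrel{S}z\mathrel{J}r\,z\mathrel{S}l(r\,z)$ under (3), and the witness $z$ under (4).

Dually, $R$ is a preorder on $Z$ that contains $R_2|_Z$, and $l\,x\mathrel{R}z\iff x\mathrel{S}z$. By Lemma 1, $(L\dashv_{\mathsf{pre}}R)\,l\,r$, with Galois relator $S\supseteq T_0$.

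Under (3), the facts $r(l\,x)\mathrel{S}l\,x$ and $r\,z\mathrel{S}l(r\,z)$ say that $r(l\,x)\mathrel{L}x$ and $z\mathrel{R}l(r\,z)$. So we have an equivalence.

If $J=T_0^{-1}$, then $S;S^{-1};S\subseteq S$, since alternating paths can be concatenated. In this case, $x\mathrel{L}x'$ gives $x'\mathrel{S}l\,x'\mathrel{S^{-1}}x\mathrel{S}l\,x$, and hence $x'\mathrel{L}x$. Dually, $R$ is symmetric. Thus $(L,R)$ is a $\star$-composite in every case.

*Minimality.* Let $(L',R')$ be a $\star$-composite with Galois relator $G$. Then $T_0\subseteq G$, and Lemma 4 gives $G;J;G\subseteq G$. So $S\subseteq G$.

Let $x\mathrel{L}x'$. Under (3), we get $x\mathrel{L'}r(l\,x')\mathrel{L'}x'$. Under (4), we get either $x\mathrel{L'}x'$ directly, or $x\mathrel{L'}r\,z\mathrel{L'}x'$ for the witness $z$. So $L\subseteq L'$, and dually $R\subseteq R'$. ∎

**Proof of Theorem 5.** Statement 1 implies 2 by Theorem 4. Under 2, the fields are contained in $X$ and $Z$, so $T\subseteq X\times Z$. Lemma 4 then gives $T;J;T\subseteq T$. Under 3, we have $T_0=T$ and hence $S=T$. ∎

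**Proof of Theorem 6.** Note that $u\mathrel{N}u$ holds exactly for $u\in D$. So $|N|=D$ if $N$ is a preorder.

*From 1 to 2.* Statement 1 persists when an input is replaced by an identity, so it suffices to prove exactness. By (6), (7), and $|N|=D$, the pair $(\operatorname{dom}T,\operatorname{codom}T)$ is safe. Hence $T\subseteq X\times Z$.

Let $x\mathrel{T}z$ and $r\,z\mathrel{T}z'$. Monotonicity of $l_1$ and of $\epsilon_1$ gives
$$l_1x\ \mathrel{P}\ \epsilon_1(l_1x)\ \mathrel{N}\ \epsilon_1(r_2z)\ \mathrel{N}\ r_2z',$$
so $x\mathrel{T}z'$. Dually, $x'\mathrel{T}l\,x$ and $x\mathrel{T}z$ imply $x'\mathrel{T}z$.

For PERs, we moreover have $N;N^{-1};N=P;Q;Q;P;P;Q=N;N\subseteq N$. By (6), $T;T^{-1};T\subseteq T$. In every case $T;J;T\subseteq T$, and Theorem 5 applies.

*From 2 to 1.* With two identities, we have $T=N$, $l=r=\mathsf{id}$, and $X=Z=D$. Exactness gives $N\subseteq D\times D$, and Lemma 4 gives transitivity. So $N$ is a preorder.

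Now replace only the second input by the identity. Then $r=r_1$, and $x\mathrel{T}v$ means $x\in|L_1|$ and $l_1x\mathrel{N}v$.

Let $u\mathrel{N}v$. From $\epsilon_1u\mathrel{P}u$ we get $r_1u\mathrel{T}v$. From $\epsilon_1v\mathrel{P}v\mathrel{Q}v$ we get $\epsilon_1v\in|N|$, and hence $r_1v\mathrel{T}\epsilon_1v$. Lemma 4 yields $r_1u\mathrel{T}\epsilon_1v$, that is, $\epsilon_1u\mathrel{N}\epsilon_1v$. The argument for $\eta_2$ is dual. ∎

**Proof of Corollary 2.** *Part 1.* Necessity follows from Theorem 6 applied to two identities.

For sufficiency, let $u\mathrel{N}v$. As above, $\epsilon_1u\mathrel{N}v$ and $\epsilon_1v\in D$. The first input is an equivalence, so $v\mathrel{P}\epsilon_1v\mathrel{Q}\epsilon_1v$. Transitivity gives $\epsilon_1u\mathrel{N}\epsilon_1v$. Dually, $\eta_2$ is monotone, and Theorem 6 applies.

*Part 2.* If $P;Q=Q;P$, then $N;N=P;P;Q;Q=N$ and $|N|\subseteq D$. So $N$ is a preorder.

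By Part 1, our composite and Kappelmann's are then equivalences with the same $l$, $r$, and Galois relator $T$. These data determine an equivalence, because
$$x\mathrel{L}x'\iff x'\in\operatorname{dom}T\wedge x\mathrel{T}l\,x',$$
and dually for $R$. So the two composites coincide.

Conversely, let $P,Q$ be PERs and let $N$ be a preorder. Suppose $u\mathrel{Q}d\mathrel{P}v$. Then $d\in D$, $u\mathrel{N}d$, and $v\mathrel{N}d$. So $v\in D$, which gives $d\mathrel{N}v$ and hence $u\mathrel{N}v$. This shows $Q;P\subseteq P;Q$. Taking inverses gives equality.

*Part 3.* Here $X=|L_1|$, $Z=|R_2|$, and $N=P$. For $x\in X$ and $z\in Z$,
$$x\mathrel{L_1}r\,z\iff l_1x\mathrel{P}r_2z\iff l\,x\mathrel{R_2}z.$$
If the inputs are equivalences, the same argument applies to the reverse connections. So $(L_1,R_2)$ is a $\star$-composite. It is the least one by Definition 2. ∎
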